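\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\title{Real eigenvalues of products of random matrices\\ with repeated factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SL}{\mathrm{SL}}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,X_2,\dots$ be independent $k\times k$ real matrices with i.i.d.\ entries of law $\mu$, where $\mu$ has an atom or is not concentrated on a set of Hausdorff dimension zero. We show that any fixed product $X_{w_1}\cdots X_{w_n}$ containing $m$ distinct matrices has only real eigenvalues with probability at least $1-2ke^{-cm}$. Here $c>0$ depends only on $k$ and $\mu$, so the length, the order and the repetitions are arbitrary. For $k\geq3$ we show that this fails for some atomless $\mu$, and for some matrix laws with a smooth density. We also show, for $k\geq 3$, that $m$ Gaussian matrices can be multiplied in an ergodic order of entropy arbitrarily close to $\log m$ without the probability of a real spectrum tending to $1$.
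\end{abstract}

\section*{\normalfont\hfil Introduction and results\hfil}

Since the work of Furstenberg and Kesten \cite{FK}, long products of random matrices have been studied mainly through their singular values. For real matrices the eigenvalues raise a further question, namely how many of them are real.

Lakshminarayan \cite{L} found numerically that a long product of independent real Gaussian matrices of fixed size is very likely to have only real eigenvalues. Forrester \cite{F} proved this, N.~K.~Reddy \cite{NKR} treated isotropic matrices, and Hameed, Jain and Lakshminarayan \cite{HJL} gave evidence for other laws. T.~R.~Reddy \cite{R} conjectured the same for i.i.d.\ entries of any law $\mu$ and proved it when $\mu$ has an atom. In that case some factor soon has rank at most one, and then so does the product.

For independent invertible factors, the phenomenon is explained by the theory of random walks on linear groups \cite{GR,GM,BQ}; see \cite{P} for results without moment assumptions. Related results on gaps between singular values allow fresh noise to be added to an arbitrary bounded sequence \cite{AFGQ,BDQ}, or allow dependence under a hypothesis which decouples the past from the future \cite{AV,BF}. All of these arguments use new randomness along the product.

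The argument of \cite{R} does not. It applies unchanged if the factors are repeated in any pattern, provided that many distinct ones occur. In this article we show that this stronger conclusion also holds for Gaussian entries, for entries with any density, and for many singular laws.

A \emph{word} is a finite sequence $w=w_1\dots w_n$ of letters, and we write $w(X)=X_{w_1}\cdots X_{w_n}$. No inverses occur. We call a probability measure $\mu$ on $\RR$ \emph{admissible} if it has an atom or is not concentrated on a Borel set of Hausdorff dimension zero. No moments are required.

\begin{theorem}\label{main}
Let $k\geq2$, and let $X_1,X_2,\dots$ be independent $k\times k$ matrices whose entries are i.i.d.\ with an admissible law $\mu$. There is $c=c(k,\mu)>0$ such that, for every word $w$ with $m$ distinct letters,
\[
\PP\big(w(X)\text{ has only real eigenvalues}\big)\geq 1-2k\,e^{-cm}.
\]
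\end{theorem}

The exponential rate is the best possible. Indeed, for Gaussian entries $A=X_1\cdots X_{m-1}$ has condition number at most $C^m$ with probability at least $1/2$. If $O$ is a fixed rotation with a non-real eigenvalue, then $AX_m$ has a non-real eigenvalue whenever $X_m$ is within a small multiple of $C^{-m}$ of $A^{-1}O/\|A^{-1}\|$.

\begin{corollary}\label{cor}
Let $X_1,X_2,\dots$ be as in Theorem \ref{main}.
\begin{enumerate}
\item[(a)] For every sequence $\omega_1,\omega_2,\dots$ of positive integers taking infinitely many values, $\PP(X_{\omega_1}\cdots X_{\omega_n}\text{ has only real eigenvalues})\to1$.
\item[(b)] Suppose also that $\mu$ has no atom and $\EE\log^+\|X_1^{\pm1}\|<\infty$. Let $(\omega_n)$ be any stationary ergodic sequence of positive integers, independent of the matrices, whose marginal has infinite support. Then, for almost every choice of the matrices, the $k$ Lyapunov exponents of $X_{\omega_1}\cdots X_{\omega_n}$ are distinct.
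\end{enumerate}
\end{corollary}

Part (b) assumes no mixing, and the entropy may be zero.

It is natural to ask whether a rich order can replace a large number of letters. Two Gaussian matrices multiplied in an i.i.d.\ order are covered by the theory of random walks. Moreover, Kotani \cite{K} proved that $2\times2$ Schr\"odinger transfer matrices over any aperiodic ergodic potential with finitely many values have a positive exponent at almost every energy. For $k\geq3$, however, even an order of nearly maximal entropy need not suffice.

\begin{theorem}\label{finite}
Let $k\geq3$, $m\geq2$ and $0<\varepsilon<1$. There are a stationary ergodic sequence $(\omega_n)$ in $\{1,\dots,m\}$ of entropy greater than $\log m-\varepsilon$, a non-empty open set $\mathcal U$ of $m$-tuples of real $k\times k$ matrices, and an integer $J$ with the following property. For every $(X_1,\dots,X_m)\in\mathcal U$ the Lyapunov exponents along $\omega$ are all equal, and
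\[
\PP_\omega\big(X_{\omega_1}\cdots X_{\omega_n}\text{ has at most one real eigenvalue}\big)\geq1-\varepsilon\qquad\text{for all }n\geq J.
\]
In particular, for standard Gaussian matrices independent of $\omega$, the probability of a real spectrum stays bounded away from $1$ as $n\to\infty$.
\end{theorem}

Subshifts of positive entropy with bounded products are known for a fixed tuple; see \cite{BR}. The point of Theorem \ref{finite} is that one process works for an open set of tuples. The same construction shows that neither hypothesis on the law in Theorem \ref{main} can be dropped.

\begin{proposition}\label{sharp}
Let $k\geq3$. For each of the following types there are i.i.d.\ $k\times k$ matrices $X_1,X_2,\dots$ of that type and $p>0$ such that, for every $m$, some word with at least $m$ distinct letters has a non-real eigenvalue with probability at least $p$:
\begin{enumerate}
\item[(a)] matrices with i.i.d.\ entries from a compactly supported atomless law;
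\item[(b)] matrices with a smooth density of compact support in $\mathrm{GL}_k(\RR)$.
\end{enumerate}
\end{proposition}

Thus Theorem \ref{main} is not a consequence of Zariski density or of smoothness. Its proof goes back to matrices of low rank. If a letter is replaced by a matrix of rank $i$, the $i$-th coefficient of the characteristic polynomial factorizes over the segments between the occurrences of that letter. A polynomial inequality transfers the resulting lower bound to typical values of the letter. The cost is exponential in the number of its occurrences and does not depend on the rest of the word. Evaluating at a degenerate parameter is the idea behind Herman's subharmonicity method \cite{H}; see also \cite{Kn,AB,DK}. The counterexamples come from a substitution which contracts perturbations of a tuple of rotations, up to conjugacy.

\section*{\normalfont\hfil Words with many letters\hfil}

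For a $k\times k$ matrix $u$ with singular values $\sigma_1\geq\dots\geq\sigma_k$, put
\[
e_i(u)=\operatorname{tr}\wedge^iu,\qquad \|u\|_i=\|\wedge^iu\|=\sigma_1\cdots\sigma_i,
\]
with $e_0(u)=\|u\|_0=1$. Then $|e_i(u)|\leq2^k\|u\|_i$, and the largest modulus of an $i\times i$ minor of $u$ lies between $2^{-k}\|u\|_i$ and $\|u\|_i$. For invertible $u$ and $1\leq i<k$, put
\[
\gamma_i(u)=\log\frac{\sigma_i}{\sigma_{i+1}}=\log\frac{\|u\|_i^2}{\|u\|_{i-1}\|u\|_{i+1}}\geq0 .
\]
The first lemma is a form of Pellet's classical criterion.

\begin{lemma}\label{pellet}
If a real invertible matrix satisfies $e_i^2>9|e_{i-1}e_{i+1}|$ for $1\leq i<k$, then all its eigenvalues are real.
\end{lemma}

\begin{proof}
No $e_i$ vanishes, and $b_i=|e_i/e_{i-1}|$ satisfies $b_{i+1}<b_i/9$. On the circle $|z|=b_i/3$ we have $|e_jz^{k-j}|\leq3^{-|j-i|}|e_iz^{k-i}|$ for all $j$. By Rouch\'e's theorem exactly $k-i$ eigenvalues lie inside this circle. So the eigenvalues have distinct moduli, which excludes conjugate pairs.
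\end{proof}

Call a random vector or matrix \emph{$(K,\beta)$-regular} if its entries lie in $[-K,K]$ and can be ordered so that each, given the preceding ones, lies in any interval of length $\ell$ with probability at most $K\ell^\beta$. For a polynomial $P$, let $\|P\|$ be its maximum modulus on the closed unit polydisc. The next lemma is an inequality of Remez type.

\begin{lemma}\label{remez}
Let $Y$ be $(K,\beta)$-regular in $\RR^d$, and let $P\neq0$ have degree at most $D$, where $D\geq1$. Then
\[
\EE\big(\|P\|/|P(Y)|\big)^{\beta/(2D)}\leq C(K,\beta,d).
\]
\end{lemma}

\begin{proof}
Let $d=1$, and let $z_j$ be the roots of $P$. Then
\[
\frac{\|P\|}{|P(Y)|}\leq\prod_j\frac{1+|z_j|}{|Y-z_j|}\leq\prod_j\Big(1+\frac{1+K}{|Y-z_j|}\Big).
\]
By H\"older's inequality we may take
\[
C(K,\beta,1)=\sup_{Y,z}\EE\big(1+(1+K)/|Y-z|\big)^{\beta/2},
\]
which is finite by regularity. In general, let $M_j$ be the maximum of $|P(Y_1,\dots,Y_j,\cdot)|$ on the unit polydisc of the remaining variables. Given $Y_1,\dots,Y_{j-1}$, choose a point where $M_{j-1}$ is attained and apply the case $d=1$ in the $j$-th variable. The conditional mean of $(M_{j-1}/M_j)^{\beta/(2D)}$ is at most $C(K,\beta,1)$. Multiplying over $j$ gives the result.
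\end{proof}

\begin{lemma}\label{rank}
There is $c_k>0$ such that for $1\leq i\leq k$, all $r\geq1$ and all invertible $u_1,\dots,u_r$, some matrix $Z$ with entries in $[-1,1]$ satisfies
\[
|e_i(Zu_1Zu_2\cdots Zu_r)|\geq c_k^r\prod_{h=1}^r\|u_h\|_i .
\]
\end{lemma}

\begin{proof}
Take $Z=AB^T/k$, where $A$ and $B$ are $k\times i$ matrices with independent entries uniform on $[-1,1]$. Moving the first $A$ to the end of the product preserves the non-zero eigenvalues and gives an $i\times i$ matrix. Hence
\[
e_i(Zu_1\cdots Zu_r)=k^{-ir}\prod_{h=1}^r\det(B^Tu_hA).
\]
The polynomial $(A,B)\mapsto\det(B^Tu_hA)$ has degree $2i$. Its norm is at least $2^{-k}\|u_h\|_i$, since its values on the polydisc include all $i\times i$ minors of $u_h$. Lemma \ref{remez} and Jensen's inequality give $\EE\log|\det(B^Tu_hA)|\geq\log\|u_h\|_i-C(k)$. Sum over $h$ and choose a realization for which the sum is at least its mean.
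\end{proof}

The next lemma replaces the atom, and it is the only place where independence of the entries is used. With positive probability the columns of a matrix are close to each other at widely separated scales, and enough randomness remains after rescaling. It is essential that $K$ and $\beta$ do not depend on $g$ or $\varepsilon$.

\begin{lemma}\label{split}
Let $\mu$ be admissible and atomless. There are $K,\beta>0$ such that for all $g,\varepsilon>0$ there are $p\in(0,1)$ and a random pair of matrices $(Y,V)$ with the following properties.
\begin{enumerate}
\item[(i)] $p\cdot\mathrm{Law}(YV)\leq\mathrm{Law}(X_1)$.
\item[(ii)] $V$ takes finitely many values, all invertible, and given $V$ the matrix $Y$ is $(K,\beta)$-regular.
\item[(iii)] $\PP(\gamma_i(Vv)\leq g)\leq\varepsilon$ for every invertible $v$ and $1\leq i<k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I_t(x)$ be the half-open dyadic interval of length $2^{-t}$ containing $x$. By Billingsley's lemma, the set where $\liminf_t t^{-1}\log(1/\mu(I_t(x)))=0$ has Hausdorff dimension zero. Hence, for some $\beta\in(0,1/2]$, we can condition $\mu$ on a set of positive measure to get a law $\nu$ on a unit dyadic interval with $\nu(I)\leq C|I|^{2\beta}$ for all dyadic $I$.

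\emph{Good scales.} We use a variant of Pliss's argument. Let
\[
G_t=\{x:\nu(I_{t+j}(x))\leq2^{-\beta j}\nu(I_t(x))\text{ for all }j\geq0\}.
\]
For $x$ of law $\nu$, put $b_t=-\log_2\nu(I_t(x))-\beta t$ and $\Delta_t=b_{t+1}-b_t+\beta\geq0$. Then $b_0=0$ and $b_t\geq\beta t-C$. Also $\EE\Delta_t^2\leq2\max_{0<a\leq1}a\log_2^2a\leq3$. When $t$ increases by one, $\min_{u\geq t}b_u$ is unchanged if $x\notin G_t$, and it increases by at most $\Delta_t$ if $x\in G_t$. Therefore
\[
\beta N-C\leq\sum_{t<N}\EE(\Delta_t1_{G_t})\leq\Big(3N\sum_{t<N}\nu(G_t)\Big)^{1/2}.
\]
Put $\kappa=\beta^2/8$. For large $N$ the average of $\nu(G_t)$ over $0\leq t<N$ is at least $2\kappa$. Let $H_t$ be the union of the dyadic intervals $I$ of length $2^{-t}$ with $\nu(I\cap G_t)\geq\kappa\nu(I)>0$. Since $\nu(G_t)\leq\nu(H_t)+\kappa$, the average of $\nu(H_t)$ is at least $\kappa$.

For $\mathbf t=(t_2,\dots,t_k)\in\{0,\dots,N-1\}^{k-1}$, let $H_{\mathbf t}=\bigcap_bH_{t_b}$. By Jensen's inequality the average of $\nu(H_{\mathbf t})$ is at least $\kappa^{k-1}=:2\kappa'$. So the set $\mathcal T$ of tuples with $\nu(H_{\mathbf t})\geq\kappa'$ contains at least a proportion $\kappa'$ of all tuples.

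\emph{The pair $(Y,V)$.} Choose $\mathbf t$ uniformly in $\mathcal T$. Given $\mathbf t$, choose $x_{11},\dots,x_{k1}$ independently from $\nu(\,\cdot\mid H_{\mathbf t})$. Given these, choose the $x_{ab}$ with $b\geq2$ independently from $\nu(\,\cdot\mid I_{t_b}(x_{a1})\cap G_{t_b})$. Only finitely many conditioning sets occur, each of positive measure. So $(x_{ab})$ has a bounded density with respect to $\mathrm{Law}(X_1)$. Define
\[
Y_{a1}=x_{a1},\qquad Y_{ab}=2^{t_b}(x_{ab}-x_{a1})\ \ (b\geq2),\qquad V=D_{\mathbf t}U.
\]
Here $D_{\mathbf t}=\operatorname{diag}(1,2^{-t_2},\dots,2^{-t_k})$, and $U$ is the identity matrix with its first row replaced by ones. Then $YV=(x_{ab})$, which proves (i).

If $I$ is one of the intervals making up $H_t$, then $\nu(\,\cdot\mid I\cap G_t)$ gives mass at most $\kappa^{-1}(|I'|/|I|)^\beta$ to each dyadic $I'\subset I$. Also $\nu(\,\cdot\mid H_{\mathbf t})\leq\nu/\kappa'$. Listing the first column first, we get (ii) with $K$ independent of $N$.

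For (iii), put $t_1=0$ and $t(S)=\sum_{b\in S}t_b$. Let $a_S$ be the logarithm of the largest modulus of a minor of $Uv$ with row set $S$, with $a_\emptyset=0$. Then
\[
\log\|Vv\|_i=\max_{|S|=i}\big(a_S-t(S)\log2\big)+O(k).
\]
So if $\gamma_i(Vv)\leq g$, there are sets $S,S',S''$ of sizes $i,i-1,i+1$ for which $2t(S)-t(S')-t(S'')$ lies in an interval of length $O(g+k)$ determined by $v,S,S',S''$. This linear form in $t_1,\dots,t_k$ is non-zero, and its coefficients are integers with sum zero. It therefore involves some $t_b$ with $b\geq2$. A union bound gives $\PP(\gamma_i(Vv)\leq g)\leq C(k)(g+1)/(\kappa'N)$, and we take $N$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $\mu(\{x\})>0$, we use the argument of \cite{R}. Each matrix has all entries equal to $x$ with probability $\mu(\{x\})^{k^2}$. One such factor forces $w(X)$ to have rank at most one, and hence a real spectrum.

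Now let $\mu$ be atomless, so that the matrices are almost surely invertible. Apply Lemma \ref{split} with $\varepsilon=1/4$ and a value of $g$ to be chosen. The constants $C,C_0,C_1,\lambda$ below depend only on $k,K,\beta$. By (i), we may generate the matrices by marking each letter independently with probability $p$, and taking $X_a=Y_aV_a$ for marked $a$, where the $(Y_a,V_a)$ are independent copies of $(Y,V)$. Condition on the marks and on the unmarked matrices. Number the marked letters of $w$ as $1,\dots,q$ so that their numbers of occurrences satisfy $r_1\leq\dots\leq r_q$. Fix $1\leq i<k$, write $e_i=e_i(w(X))$, and let $\mathcal E$ be the event $e_i^2\leq9|e_{i-1}e_{i+1}|$. We claim that
\begin{equation}\label{goal}
\PP(\mathcal E)\leq2e^{-q/8}.
\end{equation}
We may assume $q\geq1$.

\emph{Step 1: removing the rarest letters.} For $1\leq j\leq q$, cut the product cyclically at each occurrence of $Y_1,\dots,Y_j$. This shows that $w(X)$ is conjugate to
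\begin{equation}\label{cut}
Y_{a_1}u_1Y_{a_2}u_2\cdots Y_{a_r}u_r,\qquad r=r_1+\dots+r_j,\quad u_h=V_{a_h}v_h,
\end{equation}
where $a_h\leq j$ and each $v_h$ is a possibly empty product of matrices other than $X_1,\dots,X_j$. Put $\Gamma_j=\sum_h\gamma_i(u_h)$.

Let $P(Z_1,\dots,Z_q)$ be the polynomial obtained from $e_i$ by replacing each $Y_a$ by $Z_a$. Its degree in $Z_a$ is at most $kr_a$. Let $M_j$ be the maximum of $|P(Z_1,\dots,Z_j,Y_{j+1},\dots,Y_q)|$ over $Z_1,\dots,Z_j$ in the unit polydisc, so that $M_0=|e_i|$. Taking $Z_1=\dots=Z_j$ and using Lemma \ref{rank}, we get $M_j\geq c_k^r\prod_h\|u_h\|_i>0$. With $T_a=r_a^{-1}\log^+(M_a/M_{a-1})$, it follows that
\begin{equation}\label{lower}
\log|e_i|\geq\sum_h\log\|u_h\|_i-\sum_{a\leq j}r_a(T_a+C).
\end{equation}
On the other hand $\|Y_a\|\leq kK$, so
\begin{equation}\label{upper}
2^{-k}|e_{i\pm1}|\leq\|Y_{a_1}u_1\cdots Y_{a_r}u_r\|_{i\pm1}\leq C^r\prod_h\|u_h\|_{i\pm1}.
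\end{equation}
Put $S_a=2T_a+C_0$ with $C_0$ large. By \eqref{lower} and \eqref{upper}, on $\mathcal E$ we have
\begin{equation}\label{key}
\Gamma_j\leq\sum_{a\leq j}r_aS_a\qquad\text{for every }1\leq j\leq q.
\end{equation}

\emph{Step 2: the losses.} Condition on all the $V$'s and on $Y_{a+1},\dots,Y_q$. Fix $Z_1,\dots,Z_{a-1}$ at a point where $M_a$ is attained, and apply Lemma \ref{remez} in the variable $Z_a$. This shows that the conditional mean of $e^{\lambda S_a}$ is at most $C$, for some $\lambda>0$. Since $S_a$ does not depend on $Y_1,\dots,Y_{a-1}$, we get $\EE\exp(\lambda\sum_aS_a)\leq C^q$. Hence, for some $C_1$,
\begin{equation}\label{loss}
\PP\Big(\sum_aS_a\geq C_1q\Big)\leq e^{-q}.
\end{equation}
The constant $C_1$ does not depend on $g$, and we take $g=32C_1$.

\emph{Step 3: the gains.} Divide the marked letters into classes $B_\ell=\{a:2^\ell\leq r_a<2^{\ell+1}\}$. For $a\in B_\ell$, use the cut \eqref{cut} with $j=\max B_\ell$, and let $g_a$ be the average of $\gamma_i(V_av_h)$ over the $r_a$ indices $h$ with $a_h=a$. These $v_h$ are determined by the pairs $(Y_b,V_b)$ with $b>a$, and $V_a$ is independent of those pairs. By (iii) and Markov's inequality, given those pairs, $g_a\geq g/2$ with probability at least $1/2$. Revealing the pairs in the order $q,q-1,\dots,1$, we see that the number of $a$ with $g_a\geq g/2$ dominates a $\mathrm{Bin}(q,1/2)$ variable. By Hoeffding's inequality it is less than $q/4$ with probability at most $e^{-q/8}$. Thus
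\begin{equation}\label{gain}
\PP\Big(\sum_ag_a<4C_1q\Big)\leq e^{-q/8}.
\end{equation}

\emph{Step 4: removing the multiplicities.} For each non-empty class, apply \eqref{key} with $j=\max B_\ell$. Since $\gamma_i\geq0$, on $\mathcal E$ we get
\[
2^\ell\sum_{a\in B_\ell}g_a\leq\Gamma_j\leq\sum_{\ell'\leq\ell}2^{\ell'+1}\sum_{a\in B_{\ell'}}S_a .
\]
Dividing by $2^\ell$ and summing over $\ell$ gives $\sum_ag_a\leq4\sum_aS_a$. Together with \eqref{loss} and \eqref{gain}, this proves \eqref{goal}.

Finally, $q$ has law $\mathrm{Bin}(m,p)$. By Lemma \ref{pellet} and a union bound over $i$, the probability of a non-real eigenvalue is at most $2k\big(1-p(1-e^{-1/8})\big)^m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Part (a) is immediate. In (b), Fubini's theorem shows that $\log^+\|X_{\omega_1}^{\pm1}\|$ is integrable in $\omega$ for almost every choice of the matrices. So the exponents $\lambda_1\geq\dots\geq\lambda_k$ exist, are finite, and do not depend on $\omega$.

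Fix $i$ and $\varepsilon>0$, and mark the letters using Lemma \ref{split} with this $\varepsilon$ and a large $g$. Almost surely some marked letter has positive frequency. Let $a$ be the smallest such letter and $\pi$ its frequency. Condition on the marks, on $\omega$ and on the other matrices. The product from the first occurrence of $a$ up to time $n$ has the form $W_n=Y_au_1\cdots Y_au_r$, where $r/n\to\pi$. Apply the previous proof with $a$ as the only marked letter. Then \eqref{lower}, \eqref{upper} and $\|W_n\|_i\geq2^{-k}|e_i(W_n)|$ give
\[
\gamma_i(W_n)\geq r(g_a-2T_a-C).
\]
Here $\PP(g_a<g/2)\leq2\varepsilon$, and $T_a$ has an exponential moment bounded uniformly in $n$ and $g$. If $g$ is large, then $\gamma_i(W_n)\geq r$ with probability at least $1-3\varepsilon$ for every large $n$. So with probability at least $1-3\varepsilon$ this happens infinitely often. Since $\gamma_i(W_n)/n\to\lambda_i-\lambda_{i+1}$, we then have $\lambda_i-\lambda_{i+1}\geq\pi>0$. As $\varepsilon$ is arbitrary, (b) follows.
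\end{proof}

\section*{\normalfont\hfil Words which keep non-real eigenvalues\hfil}

From now on $k\geq3$. Positive words in which small errors cancel, by averaging over a finite group, appear in quantum compilation as the self-correcting sequences of Bouland and Giurgic\u a-Tiron \cite{BG}. We combine this averaging with the cohomological description of deformations due to Weil \cite{W}, to obtain words which correct all the letters at once and can be iterated.

Let $F_1$ be the group of signed permutation matrices of determinant one. Let $F_2$ be the group of matrices $\operatorname{diag}(A,B)$ of determinant one, where $A$ is a symmetry of the regular octagon with vertices $(\cos\frac{j\pi}4,\sin\frac{j\pi}4)$ and $B$ is a signed permutation matrix of size $k-2$. It contains the rotation $R$ by $\pi/4$ in the first two coordinates. Put $S=F_1\cup F_2$, and let $\Gamma\subset\SO(k)$ be the group generated by $S$. It acts by $\Ad(\gamma)\xi=\gamma\xi\gamma^{-1}$ on the space $\mathfrak g$ of real traceless matrices, preserving the Hilbert--Schmidt inner product.

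\begin{lemma}\label{group}
\begin{enumerate}
\item[(i)] $F_1$ fixes no non-zero vector of $\mathfrak g$. Every vector fixed by $F_1\cap F_2$ is fixed by $F_2$.
\item[(ii)] The closure $\mathcal A$ of the integer span of $\Ad(\Gamma)$ equals its real span.
\item[(iii)] $\Gamma$ is dense in $\SO(k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) As $k\geq3$, a matrix commuting with all diagonal sign matrices of determinant one is diagonal. If it commutes with $F_1$, it is scalar. If it commutes with $F_1\cap F_2$, it has the form $\operatorname{diag}(aI_2,bI_{k-2})$ and so commutes with $F_2$.

(ii) The operator $T=\Ad(R)$ has eigenvalues $e^{\sqrt{-1}\,j\pi/4}$ with $|j|\leq2$. The eigenspaces with $j=\pm1$ together correspond to the matrices supported on entries with exactly one index in $\{1,2\}$. If $P$ is the orthogonal projection onto these matrices, then
\[
1-T^4=2P,\qquad T+T^{-1}-T^3-T^{-3}=2\sqrt2\,P .
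\]
So $P$ belongs to $\mathcal J=\{A:\RR A\subset\mathcal A\}$, which is a real vector space and a two-sided ideal of the ring $\mathcal A$. The ranges of the $\Gamma$-conjugates of $P$ span $\mathfrak g$. Indeed, their span is $\Gamma$-invariant and contains every matrix unit $E_{ab}$ with $a\neq b$, so it also contains $T(E_{12}+E_{21})=\pm(E_{11}-E_{22})$. Some finite sum of these conjugates is therefore positive definite, and the identity is a real polynomial without constant term in that sum. Hence $1\in\mathcal J$, which proves (ii).

(iii) The product of the rotations by $\pi/4$ in the coordinates $(1,2)$ and $(2,3)$ has trace $k-3+\sqrt2+\frac12$. This is not an algebraic integer, so $\Gamma$ is infinite and its closure has a non-zero Lie algebra. The matrix $\operatorname{diag}(1,\dots,1,-1)$ normalizes $F_1$ and $F_2$, so all signed permutation matrices normalize $\Gamma$. They act irreducibly on the skew-symmetric matrices, and (iii) follows.
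\end{proof}

We now use $S$ as an alphabet. For a tuple $Y=(Y_s)_{s\in S}$ in $\SL_k(\CC)$, put $d(Y)=\max_s\|Y_s-s\|$. Tuples are conjugated coordinatewise.

\begin{lemma}\label{subst}
There are words $\tau_s$, $s\in S$, of a common length $L$ and each containing every letter, and there is a constant $C$, such that the map $\tau(Y)=(\tau_s(Y))_{s\in S}$ has the following property. If $d(Y)$ is small enough, there is $h\in\SL_k(\CC)$, real when $Y$ is real, with
\[
\|h-I\|\leq C\,d(Y),\qquad d\big(h^{-1}\tau(Y)h\big)\leq d(Y)/4 .
\]
\end{lemma}

\begin{proof}
We first allow formal inverses. For $u$ in the free group on the set $S$, let $\bar u\in\Gamma$ be its value. If $Y_s=\exp(\xi_s)s$, then
\[
u(Y)=\exp\big(c_u(\xi)+O(|\xi|^2)\big)\,\bar u,
\]
where the linear maps $c_u:\mathfrak g^S\to\mathfrak g$ are determined by $c_s(\xi)=\xi_s$ and $c_{uv}=c_u+\Ad(\bar u)c_v$. We regard $c_u$ as a row vector with entries in $\mathcal A$. Let
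\[
\mathcal B=\{(\eta-\Ad(s)\eta)_{s\in S}:\eta\in\mathfrak g\},
\]
and let $\mathcal N$ be the normal subgroup of all $u$ with $\bar u=I$ and total exponent zero.

\emph{The common kernel of the $c_u$, $u\in\mathcal N$, is $\mathcal B$.} It contains $\mathcal B$, on which $c_u=\eta-\Ad(\bar u)\eta$. Conversely, let $\xi$ lie in this kernel. If $\bar v=I$, then $uvu^{-1}v^{-1}\in\mathcal N$, so $(\Ad(\bar u)-1)c_v(\xi)=0$ for every $u$. By Lemma \ref{group}(i), $c_v(\xi)=0$. Thus $c_u(\xi)$ depends only on $\bar u$, and $\xi_{st}=\xi_s+\Ad(s)\xi_t$ for $s,t\in F_j$. Averaging over $t$ gives $\eta_j$ with $\xi_s=\eta_j-\Ad(s)\eta_j$ on $F_j$. Now $\eta_1-\eta_2$ is fixed by $F_1\cap F_2$, hence by $F_2$. So $\eta_1$ works for all $s\in S$, and $\xi\in\mathcal B$.

\emph{Cancelling the other directions.} The set $\{c_u:u\in\mathcal N\}$ is an additive group, and it is stable under $\Ad(\Gamma)$ because $c_{vuv^{-1}}=\Ad(\bar v)c_u$. Its closure $\mathcal M$ is therefore a left $\mathcal A$-module. Stack finitely many of these rows into a matrix $H$ with kernel $\mathcal B$. The orthogonal projection $\Pi$ onto $\mathcal B^\perp$ is a real polynomial in $H^*H$ without constant term. By Lemma \ref{group}(ii), $\mathcal A$ is a real algebra closed under adjoints, so each row $\Pi_s$ lies in $\mathcal M$. Choose $v_s\in\mathcal N$ with $c_{v_s}$ close to $-\Pi_s$, and put $u_s=v_ss$. Then $\bar u_s=s$, the total exponent of $u_s$ is one, and $(c_{u_s})_{s\in S}$ is as close as we like to the projection $1-\Pi$ onto $\mathcal B$.

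\emph{Removing the inverses.} Consider the directed graph on $\Gamma$ with an edge $(\gamma,t)$ from $\gamma$ to $\gamma t$ for each $t\in S$. The element $u_s$ traces a path from $I$ to $s$, crossing edges backwards at inverse letters. If $z_s(\gamma,t)$ is the signed number of crossings, then
\begin{equation}\label{flow}
c_{u_s}(\xi)=\sum_{\gamma,t}z_s(\gamma,t)\Ad(\gamma)\xi_t,\qquad\sum_{\gamma,t}z_s(\gamma,t)=1.
\end{equation}
Let $E$ be the set of edges with both ends in the product set $F_1S^\rho$, where $\rho\geq1$ is so large that $E$ contains all these paths. Since $F_1\subset S$ and $I\in S$, the graph $E$ is connected. Since $S=S^{-1}$, its in-degrees equal its out-degrees. Moreover, $F_1$ acts freely on $E$ from the left, and $\sum_{f\in F_1}\Ad(f)=0$. Hence adding an integer $b$ to $z_s$ on every edge of $E$ does not change the first sum in \eqref{flow}.

For large $b$ all the resulting multiplicities are positive, and the resulting multigraph has an Euler trail from $I$ to $s$. Its labels form a word $\tau_s$ without inverses, of length $L=1+b|E|$, with $\bar\tau_s=s$ and $c_{\tau_s}=c_{u_s}$. It contains every letter.

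Finally, extend these linear maps to complex $\xi$. Write $(1-\Pi)\xi=(\eta-\Ad(s)\eta)_s$, where $\eta$ depends linearly on $\xi$, and take $h=\exp\eta$. The derivative of $Y\mapsto h^{-1}\tau(Y)h$ at $\xi=0$ is $(c_{\tau_s})_s-(1-\Pi)$. We have made this arbitrarily small, so the lemma follows.
\end{proof}

\begin{lemma}\label{stable}
There are $\delta_0,C>0$ such that the following holds for $\delta\leq\delta_0$. Let $Y^0,Y^1,\dots$ be a finite or infinite sequence of tuples in $\SL_k(\CC)$ with $d(Y^0)\leq\delta$ and $\|Y^{n+1}_s-\tau_s(Y^n)\|\leq2^{-n}\delta$ for all $n,s$. Then there is $g\in\SL_k(\CC)$, real when the tuples are real, with
\[
\|g-I\|\leq C\delta,\qquad d(g^{-1}Y^ng)\leq C2^{-n}\delta\quad\text{for all }n .
\]
\end{lemma}

\begin{proof}
Put $g_0=I$ and $g_{n+1}=g_nh_n$, where $h_n$ is given by Lemma \ref{subst} for $g_n^{-1}Y^ng_n$. Let $d_n=d(g_n^{-1}Y^ng_n)$, and suppose that $d_j\leq8\cdot2^{-j}\delta$ for $j\leq n$. Then $h_j=I+O(2^{-j}\delta)$ for $j\leq n$, so $\|g_{n+1}\|\|g_{n+1}^{-1}\|\leq2$ if $\delta_0$ is small. As $\tau$ commutes with conjugation,
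\[
d_{n+1}\leq d_n/4+2\cdot2^{-n}\delta\leq8\cdot2^{-n-1}\delta .
\]
So the bound holds for all $n$. Let $g$ be the last of the $g_n$, or their limit. Then $\|g-g_n\|=O(2^{-n}\delta)$, which gives the claim.
\end{proof}

To obtain entropy we use a hierarchy of families of blocks, in the manner of Grillenberger \cite{G}. At each level we keep only words which nearly agree as functions of the matrices. Bounded holomorphic functions have small covering numbers, so this costs little entropy.

\begin{proof}[Proof of Theorem \ref{finite}]
\emph{Step 1: parameters.} The group $\SO(k)$ is compact, connected and semisimple, so there is a tuple $Q=(Q_1,\dots,Q_m)$ generating a dense subgroup. The $Q_a$ do not lie in one coset of a proper closed normal subgroup, as the quotient would be abelian. Under these conditions the Kawada--It\^o theorem \cite{KI} says that $u(Q)$, for a uniform word $u$ of length $n$, converges in law to Haar measure.

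The real matrices with at most one real eigenvalue, counted with multiplicity, form an open set which contains Haar-almost all of $\SO(k)$. Take a continuous function $f:\SO(k)\to[0,1]$ with support in this set and integral greater than $1-\varepsilon/2$. The translates of $f$ are equicontinuous. So there is $J$ such that, for a uniform word $u$ of length $J$,
\begin{equation}\label{haar}
\EE f\big(O\,u(Q)\big)\geq1-\varepsilon/2\qquad\text{for all }O\in\SO(k).
\end{equation}
We next choose a small $\delta>0$ depending on $f$, and then a large integer $\Lambda\geq J$. In this proof, constants in $O(\cdot)$ depend only on $k$.

For $s\in S$, let $\mathcal W_0(s)$ be the set of words of length $\Lambda$ in $\{1,\dots,m\}$ with $\|w(Q)-s\|<\delta/4$. For large $\Lambda$ we have $|\mathcal W_0(s)|\geq\kappa m^\Lambda$, where $\kappa>0$ does not depend on $\Lambda$. Put $X_a=\exp(\zeta_a)Q_a$ with $\zeta_a$ complex and traceless, and regard $\zeta$ as a point of $\CC^D$, $D=m(k^2-1)$. Let $\mathbb D_n$ be the polydisc of radius $\rho_n=\rho(n+2)/(n+1)$. We choose $\rho>0$ so small that
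\begin{equation}\label{short}
\|w(X)-w(Q)\|\leq\delta/4\quad\text{on }\mathbb D_0,\text{ for all words of length at most }\Lambda .
\end{equation}

\emph{Step 2: blocks.} We construct non-empty sets $\mathcal W_n(s)$ of words of length $\Lambda L^n$, called blocks of level $n$. If $\tau_s=s_1\dots s_L$, then $\mathcal W_{n+1}(s)$ will be a subset of the set of concatenations $\mathcal W_n(s_1)\cdots\mathcal W_n(s_L)$. We require
\begin{equation}\label{close}
\|w(X)-w'(X)\|\leq2^{-n}\delta\quad\text{on }\mathbb D_n,\text{ for all }w,w'\in\mathcal W_n(s).
\end{equation}
This holds for $n=0$. Suppose it holds up to level $n$, and fix $\zeta\in\mathbb D_n$. Let $Y^j_s$ be the value of one chosen block in $\mathcal W_j(s)$. If all blocks of level $j<n$ have norm at most $2^{1/L}$, then $\|Y^{j+1}_s-\tau_s(Y^j)\|\leq2L\,2^{-j}\delta$. Applying Lemma \ref{stable} to $Y^0,\dots,Y^{j+1}$ with $2L\delta$ in place of $\delta$, we see inductively that every block in $\mathcal W_{j+1}(s)$ is within $O(\delta)$ of $s$. So for small $\delta$ the norm bound holds at every level up to $n$. The lemma and \eqref{close} then give $g=I+O(\delta)$ with
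\begin{equation}\label{blocks}
\|g^{-1}w(X)g-s\|=O(2^{-j}\delta)\qquad\text{for all }j\leq n,\ w\in\mathcal W_j(s).
\end{equation}

In particular, each concatenation of $L$ blocks of level $n$ gives a holomorphic function on $\mathbb D_n$ of norm at most $2$. Its Taylor coefficients in the variable $\zeta/\rho_n$ have norm at most $2$. We have $\rho_{n+1}/\rho_n=\theta:=1-(n+2)^{-2}$. On $\mathbb D_{n+1}$, the terms of degree greater than $N$ therefore contribute at most $2\theta^{N/2}(1-\sqrt\theta)^{-D}$. This is less than $2^{-n-4}\delta$ for some $N\leq C(n+1)^3$, where from now on $C$ may depend on $k,m,\delta$ but not on $\Lambda$ or $\rho$.

Round each remaining coefficient to within $2^{-n-4}\delta(N+1)^{-D}$. This divides the concatenations into at most $\exp(C(n+1)^{3D+1})$ classes, each satisfying \eqref{close} at level $n+1$. Let $\mathcal W_{n+1}(s)$ be a largest class in $\mathcal W_n(s_1)\cdots\mathcal W_n(s_L)$. Then $a_n=\min_s\log|\mathcal W_n(s)|$ satisfies $a_{n+1}\geq La_n-C(n+1)^{3D+1}$. Dividing by $L^{n+1}$ and summing gives
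\begin{equation}\label{count}
a_n\geq L^n(\Lambda\log m-C_2),
\end{equation}
with $C_2$ independent of $n$ and $\Lambda$.

\emph{Step 3: the process.} Let $\Omega$ be the subshift of two-sided sequences all of whose finite subwords occur in blocks. Let $p(\ell)$ be the number of words of length $\ell$ occurring in $\Omega$. By compactness, for each $\ell$ there is $t$ such that every subword of length $\ell$ of a block, at distance at least $t$ from both ends, occurs in $\Omega$. Hence $|\mathcal W_n(s)|\leq m^{2t+\ell}p(\ell)^{\Lambda L^n/\ell}$. By \eqref{count}, the topological entropy of $\Omega$ is at least $\log m-C_2/\Lambda$. Let $\omega$ be distributed according to an ergodic measure of maximal entropy on $\Omega$. Its entropy exceeds $\log m-\varepsilon$ if $\Lambda$ is large.

Every word $w$ occurring in $\Omega$ consists of at most two end pieces of length less than $\Lambda$, and between them a concatenation of blocks with at most $2L$ of each level. The errors in \eqref{blocks} are summable over the levels. With \eqref{short}, this shows that
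\begin{equation}\label{bounded}
w(X)\text{ is within }O(\delta)\text{ of }\SO(k)
\end{equation}
for all real $\zeta$ in the polydisc of radius $\rho$. Let $\mathcal U$ be the interior of the set of tuples $(c_a\exp(\zeta_a)Q_a)_a$ with such $\zeta$ and with $c_a>0$. It contains $Q$. The scalars $c_a$ affect neither the number of real eigenvalues nor the differences of the exponents, so we take $c_a=1$. By \eqref{bounded} the exponents are equal.

Let $n\geq J$ and $u=\omega_{n-J+1}\dots\omega_n$. By \eqref{short} and \eqref{bounded}, the product $X_{\omega_1}\cdots X_{\omega_n}$ is within $O(\delta)$ of $O_n\,u(Q)$, where $O_n\in\SO(k)$ is determined by $X$ and $\omega_1,\dots,\omega_{n-J}$. For small $\delta$ it thus has at most one real eigenvalue whenever $f(O_n\,u(Q))>0$. The conditional entropy of $u$ given $\omega_1,\dots,\omega_{n-J}$ is at least $J(\log m-C_2/\Lambda)$. By Pinsker's inequality, the conditional law of $u$ is on average within $(JC_2/\Lambda)^{1/2}$ of uniform in total variation. This is at most $\varepsilon/2$ for large $\Lambda$, and \eqref{haar} gives the stated bound. Finally, $\mathcal U$ has positive Gaussian measure.
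\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Scalar factors are irrelevant, so we normalize matrices of positive determinant to have determinant one. Index the first $|S|$ matrices by $S$ and call this tuple $Y$. Call the remaining matrices $Z_1,Z_2,\dots$. If $d(Y)\leq\delta_0$, Lemma \ref{stable} gives a real $g=I+O(\delta_0)$ with
\begin{equation}\label{conv}
d\big(g^{-1}\tau^n(Y)g\big)=O(2^{-n}).
\end{equation}

(b) Take a smooth density supported very near $S$ and positive at each point of $S$. Choose $b\geq1$ with $s^b=I$ for all $s\in S$, so that every $Z_j^b$ is near $I$. With some probability $p>0$, each $Y_s$ lies near $s$. Let $Y^{(j)}$ be the tuple $Y$ with its coordinate $Y_I$ replaced by $Z_j^b$. On this event, \eqref{conv} shows that the coordinate $\tau^n(Y^{(j)})_I$ tends to $I$ uniformly. This coordinate is a word containing $Z_j$. For large $n$ the word $Y_R\prod_{j\leq m}\tau^n(Y^{(j)})_I$ is therefore close to $R$, and has a non-real eigenvalue.

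(a) We first prove a claim. \emph{Given finitely many real pairs $(Y,x)$ with $d(Y)\leq\delta_0$ and $x\in\SL_k(\RR)$, there is a word in $x$ and the $Y_s$, containing $x$, which has a non-real eigenvalue for each pair.}

Conjugating each pair by its own $g$, we may assume that $\tau^n(Y)_s\to s$. Consider expressions $v(x)=O_0xO_1\cdots xO_r$ with $r\geq1$ and constants $O_j\in\SO(k)$. Any $y\in\SL_k(\RR)$ can be written as $OaO'$ with $O,O'\in\SO(k)$ and $a$ positive diagonal. The $k$ cyclic rearrangements of $a$ are $F_1$-conjugates of $a$, and their product is $I$. So some expression has $v(y)=I$. Every expression maps $\SO(k)$ into itself. Treating the pairs one at a time and composing, we get an expression $v$ with $v(x)\in\SO(k)$ for all the pairs. By compactness some power $v(x)^b$, $b\geq1$, is near $I$ for all of them, so that $Rv(x)^b$ has a non-real eigenvalue. This is an open condition. By Lemma \ref{group}(iii) we may replace the constants by products of elements of $S$, and then each $s$ by $\tau^n(Y)_s$ with $n$ large. This proves the claim.

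Let $x_0$ be uniform on the finite set of entries of matrices in $S$, and let $b_1,b_2,\dots$ be independent fair bits, independent of $x_0$. We take $\mu$ to be the law of $x_0+\sum_l\varepsilon_lb_l$, with $0<\varepsilon_{l+1}\leq\varepsilon_l/3$. It is atomless and compactly supported. Let $\mathcal E$ be the event that the $x_0$-part of $Y_s$ equals $s$ for every $s$. Then $\PP(\mathcal E)>0$, and $d(Y)\leq\delta_0$ on $\mathcal E$ for all values of the bits if $\varepsilon_1$ is small.

Suppose that $\varepsilon_1,\dots,\varepsilon_m$ have been chosen, and truncate the series for all entries after $m$ terms. Given the $x_0$-parts, each entry is uniform on $2^m$ values. By the Schwartz--Zippel lemma, the truncated $Z_1,\dots,Z_m$ are all invertible with conditional probability at least $1-mk2^{-m}$. Apply the claim, with $x=(Z_1\cdots Z_m)^2$, to the finitely many truncated outcomes in $\mathcal E$ where they are invertible. We get a word with at least $m$ distinct letters and a non-real eigenvalue at each of these outcomes. We require all later $\varepsilon_l$ to be so small that restoring the tails preserves this. For large $m$ the word has a non-real eigenvalue with probability at least $\PP(\mathcal E)/2$.
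\end{proof}

\end{document}
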